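# Heavy-Tailed Noise Costs One Gradient Estimate when the Losses Are Smooth

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that the gradient noise has a bounded $\alpha$-th moment for some $\alpha\in(1,2)$, and let $q=\alpha/(\alpha-1)$. Clipped versions of SGD, AdaGrad and Adam then reach gradient norm $\varepsilon$ with $\widetilde O(\varepsilon^{-(q+2)})$ samples, which is optimal for arbitrary oracles. We show that this rate is polynomially suboptimal when the sample losses are smooth, and in particular when the noise is additive. The optimal complexity is $\Theta(\varepsilon^{-\max\{4,q\}})$ if each sample is evaluated at one point, and $\Theta(\varepsilon^{-\max\{3,q\}})$ if it is evaluated at two. In both cases, heavy tails add only the cost of estimating a single gradient. No symmetry of the noise is needed.

More generally, we find the minimax complexity when the sample gradients are Lipschitz in $L_s$, for any $s\in(1,\infty]$. The bounds match up to constants, except for a polylogarithmic gap at one value of $s$. The upper bounds are dimension-free and come from clipping at many levels at once. The lower bounds hold for all randomized algorithms in a fixed dimension.

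## 1 Introduction

Gradient noise in the training of language models is often heavy-tailed (Zhang et al., 2020), and the standard remedy is clipping. Chezhegov et al. (2025) show that AdaGrad and Adam can have poor high-probability complexity without it. They also prove that clipped variants reach gradient norm $\varepsilon$ with

$$\widetilde O\big(\varepsilon^{-(3\alpha-2)/(\alpha-1)}\big)=\widetilde O\big(\varepsilon^{-2}\cdot\varepsilon^{-q}\big)\tag{1}$$

samples, matching the lower bound of Zhang et al. (2020). The two factors in (1) have a simple meaning. A method needs $\varepsilon^{-2}$ descent steps, and estimating one gradient takes $\varepsilon^{-q}$ samples.

The lower bound uses an oracle whose rare outliers change sharply from one step to the next. Many common problems behave differently. If the sample losses are smooth, a sample with a huge gradient at one point has almost the same gradient nearby. This includes additive noise, the model in the synthetic experiments of Chezhegov et al. (2025). We therefore ask:

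> *When the losses are smooth, must the price of heavy tails be paid at every step?*
>
> *What is the optimal complexity in this case?*

We show that the price is paid only once, and we determine the complexity.

### 1.1 Our Contributions

Let $N=L\Delta/\varepsilon^2$ and $S=\sigma/\varepsilon$, where $L$ is the smoothness constant, $\Delta$ the initial gap and $\sigma$ the noise level. Suppose that the sample gradients are Lipschitz in $L_s$ and that each sample is evaluated at $r\in\{1,2\}$ points. We prove that the minimax number of samples is

$$\Theta\big(N S^{2/r}+N S^{q/s}+S^{q}\big),\tag{2}$$

up to a polylogarithmic factor when $q/s=2/r$.

- **Multilevel clipping.** We attain (2) in every dimension. For smooth losses ($s=\infty$), the tail index enters only through $S^q$, which depends on neither $L$ nor $\Delta$. The finite-variance rate $\varepsilon^{-4}$ therefore persists exactly when $\alpha\ge4/3$. The variance-reduced rate $\varepsilon^{-3}$ persists exactly when $\alpha\ge3/2$. We also give a version with polylogarithmic dependence on the confidence level.

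- **Matching lower bounds.** Each term of (2) is necessary for every randomized algorithm once $d\ge8+4q$. For smooth losses, $d\ge15$ suffices.

For smooth losses, the exponents of $1/\varepsilon$ compare as follows.

| Points per sample | Best earlier upper bound known to us | This paper (tight) |
|---|---|---|
| $r=1$ | $q+2$ (clipping or normalization) | $\max\{4,q\}$ |
| $r=2$ | $\max\{2+q/2,\ q\}$ (Fradin et al., 2025) | $\max\{3,q\}$ |

### 1.2 Preliminaries

We consider $\min_{x\in\mathbb R^d}f(x)$, given a point $x_0$ with $f(x_0)-\inf f\le\Delta$. A point $x$ is *$\varepsilon$-stationary* if $\|\nabla f(x)\|\le\varepsilon$.

**Notation.** Vector norms are Euclidean, and $\|X\|_{L_p}=(\mathbb E\|X\|^p)^{1/p}$, with the essential supremum for $p=\infty$. The map $\mathrm{clip}(\cdot,\lambda)$ is the projection onto the ball of radius $\lambda$ about the origin. It is 1-Lipschitz. Constants hidden in $O$, $\Omega$ and $\Theta$ depend only on $\alpha$ and $s$.

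**Assumptions.** The samples $\xi$ are i.i.d. with an unknown law.

**Assumption 1.1.** For some $\alpha\in(1,2]$ and all $x$,
$$\mathbb E\nabla f_\xi(x)=\nabla f(x),\qquad \|\nabla f_\xi(x)-\nabla f(x)\|_{L_\alpha}\le\sigma.$$

**Assumption 1.2.** For some $s\in(1,\infty]$ and all $x,y$,
$$\|\nabla f_\xi(x)-\nabla f_\xi(y)\|_{L_s}\le L\|x-y\|.$$

Assumption 1.2 implies that $f$ is $L$-smooth. The case $s=2$ is mean-squared smoothness. The case $s=\infty$ covers $L$-smooth sample losses, including *additive noise* $\nabla f_\xi(x)=\nabla f(x)+\xi$ with an $L$-smooth $f$.

**Algorithms.** We use the oracle model of Arjevani et al. (2023). In each round, an *$r$-point algorithm* chooses $r$ points and receives their gradients for one fresh sample $\xi$. Its queries and its output may depend arbitrarily on earlier answers and on internal randomness. Its complexity is its maximal number of rounds. SGD, Adam and their clipped or mini-batched versions have $r=1$, whereas SPIDER has $r=2$.

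### 1.3 Related Work

**General heavy-tailed oracles.** Rate (1) is attained by clipping (Zhang et al., 2020; Cutkosky and Mehta, 2021; Nguyen et al., 2023; Chezhegov et al., 2025) and by normalization (Hübler et al., 2025; Liu and Zhou, 2025). These works assume smoothness of $f$ rather than Assumption 1.2, so our results do not contradict their optimality.

**Structured noise.** Symmetry or near-symmetry of the noise gives faster rates (Jakovetić et al., 2023; Puchkin et al., 2024). The closest work for $r=1$ is Armacki et al. (2025), who symmetrize additive noise by querying a reference point. Under a condition on the noise density, they obtain $\widetilde O(\varepsilon^{-4})$ if one exact gradient is available. Without an exact gradient, their bound is $\widetilde O(\varepsilon^{-(2q+4)})$.

**Variance reduction.** For $\alpha=s=r=2$, SPIDER (Fang et al., 2018) is optimal (Arjevani et al., 2023). Liu et al. (2023) obtain $\widetilde O(\varepsilon^{-(q+1)})$ for smooth losses with heavy tails. Fradin et al. (2025) give tight high-dimensional bounds for $r=2$ and $s\le2$, so this part of (2) is theirs. Jiang (2027) gives a parameter-free variance-reduced method and a lower bound for randomized algorithms, with separate moment orders for the noise and its differences. To our knowledge, (2) is new for $r=1$, and for $r=2$ with $s>2$.

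**Fixed dimension.** Bubeck and Mikulincer (2020) and Hollender and Zampetakis (2023) prove lower bounds in the plane by hiding a descending path. With exact gradients, gradient descent is optimal up to logarithms for $d\ge6$ (Ou and Paudice, 2027; see also arXiv:2612.39689 for $d\ge7$). We also hide a path, and we claim no novelty for the noiseless phenomenon. Our proof does not use these results, since it must also control how much each hidden part of the path changes the gradient.

## 2 Lower Bounds

**Theorem 2.1.** Let $\alpha\in(1,2]$, $s\in(1,\infty]$, $r\in\{1,2\}$ and $\varepsilon\le\frac1{10}\min\{\sigma,\sqrt{L\Delta}\}$. Suppose that $d\ge8+4q$, or that $d\ge15$ and $q/s\le2/r$. Consider an $r$-point algorithm that returns an $\varepsilon$-stationary point with probability at least $2/3$ on every problem with initial gap at most $\Delta$ satisfying Assumptions 1.1 and 1.2. Its complexity is

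$$\Omega\big(N S^{2/r}+N S^{q/s}+S^q\big).$$

For $r=1$ and $d\ge15$, the bound $\Omega(NS^2+S^q)$ holds even if the noise is promised to be additive.

*Sketch of the proof.* The term $S^q$ comes from mean estimation. For the other terms, we build a function that descends along a random path and has small gradients only near the end of that path.

A deep valley would have steep walls, which are easy to detect through noise. We therefore surround the path with nested plateaus. At each scale, the continuation of the path is visible only in a small random region of the current plateau.

We then cut the path at a typical position. Averaged over this position, the information that one query gives about the continuation is inversely proportional to the length of the path. Three choices of noise give the terms $NS^2$, $NS$ and $NS^{q/s}$. The full proof is in Appendix B. ∎

**Why a fixed dimension helps.** The usual hard functions have about $N$ coordinates, and the oracle puts all its noise on the next undiscovered coordinate. Additive noise cannot follow the algorithm in this way. Isotropic noise of total variance $\sigma^2$ leaves only $\sigma^2/N$ per coordinate, which loses the factor $N$. In a fixed dimension the loss is a constant.

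**Light tails.** The term $NS^2$ is proved with additive Gaussian noise. Thus smooth losses alone do not allow a one-point method to beat SGD. The term $NS$ is proved with bounded noise and uniformly smooth losses. The constructions of Arjevani et al. (2023) cover neither case.

## 3 New Upper Bounds

**Method.** A single clipping level must be large to keep the bias small, and a large level makes every step expensive. We instead split the stochastic gradient by magnitude. For $\lambda_k=100\sigma2^k$, define the *shells*

$$\psi_0(g)=\mathrm{clip}(g,\lambda_0),\qquad \psi_k(g)=\mathrm{clip}(g,\lambda_k)-\mathrm{clip}(g,\lambda_{k-1})\quad(k\ge1).$$

We estimate the mean of each shell on its own schedule.

To see the gain, take $s=\infty$, $r=1$ and steps of length $\varepsilon/L$. A shell at level $\lambda$ is nonzero with probability at most about $\pi=(\sigma/\lambda)^\alpha$, so estimating its mean takes about $\lambda^2\pi/\varepsilon^2$ samples. But this mean is only $O(L\pi)$-Lipschitz in $x$, so the estimate stays accurate for $1/\pi$ steps. The cost per step is $\lambda^2\pi^2/\varepsilon^2$, which *decreases* with $\lambda$.

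The telescoping resembles multilevel Monte Carlo (Giles, 2008). For $r=2$, we update each shell by the SARAH/SPIDER recursion (Nguyen et al., 2017; Fang et al., 2018).

> **Algorithm 1: Multilevel-Clip-SGD**
>
> For $t=0,\dots,T-1$:
>
> 1. For $k=0,\dots,K$:
>    - If $P_k$ divides $t$, set $v_k$ to the average of $\psi_k(\nabla f_\xi(x_t))$ over $n_k$ fresh samples.
>    - Otherwise, if $r=1$, keep $v_k$.
>    - Otherwise, add to $v_k$ the average of $\psi_k(\nabla f_\xi(x_t))-\psi_k(\nabla f_\xi(x_{t-1}))$ over $b_k$ fresh samples.
> 2. Set $\hat g_t=v_0+\mathrm{clip}\big(\sum_{k=1}^K v_k,\ \sigma\big)$.
> 3. Set $x_{t+1}=x_t-\frac{\varepsilon}{L}\,\hat g_t/\|\hat g_t\|$, with $0/0=0$.
>
> Return a uniformly random point $\hat x$ among $x_0,\dots,x_{T-1}$.

**Parameters.** Let $T=\lceil N\rceil$, and let $K\ge0$ be the least integer with $2^{(\alpha-1)K}\ge S$. Put

$$\pi_k=2^{-\alpha k},\qquad w_k=(1+\min\{k,K-k\})^{-2},\qquad n_k=\lceil S^24^k\pi_k/w_k^2\rceil.$$

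For $r=1$, set $P_k=\lceil w_k\pi_k^{-(1-1/s)}\rceil$ and $b_k=0$. For $r=2$, let $\bar s=\min\{s,2\}$ and set

$$b_k=\big\lceil n_k^{1/\bar s}\pi_k^{1/\bar s-1/s}/w_k\big\rceil,\qquad P_k=\lceil n_k/b_k\rceil.$$

**Convergence results.**

**Theorem 3.1.** Let Assumptions 1.1 and 1.2 hold with $\alpha\in(1,2)$, and let $\varepsilon\le\min\{\sigma,\sqrt{L\Delta}\}$. Algorithm 1, run with $\varepsilon/6300$ in place of $\varepsilon$, satisfies $\mathbb E\|\nabla f(\hat x)\|\le\varepsilon/3$. In every dimension, it uses

$$\mathcal C=O\big(\Lambda NS^{2/r}+NS^{q/s}+S^q\big)$$

samples, where $\Lambda=1$ if $q/s\ne2/r$ and $\Lambda=\ln^7(2S)$ otherwise.

**Corollary 3.2 (High probability).** Under the same assumptions, for every $\delta\in(0,1)$, an $r$-point algorithm returns an $\varepsilon$-stationary point with probability at least $1-\delta$ using $O\big(\mathcal C\ln\frac2\delta+S^q\ln^2\frac2\delta\big)$ samples.

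Both proofs are in Appendix C. Theorems 2.1 and 3.1, together with Markov's inequality, give (2). We record the main special case.

**Corollary 3.3 (Smooth losses).** Let $s=\infty$, $\alpha\in(1,2)$, $d\ge15$ and $\varepsilon\le\frac1{10}\min\{\sigma,\sqrt{L\Delta}\}$. The minimax complexity at confidence $2/3$ is

$$\Theta\Big(\frac{L\Delta\sigma^2}{\varepsilon^4}+\Big(\frac\sigma\varepsilon\Big)^{\frac\alpha{\alpha-1}}\Big)\ \text{ for }r=1,\qquad \Theta\Big(\frac{L\Delta\sigma}{\varepsilon^3}+\Big(\frac\sigma\varepsilon\Big)^{\frac\alpha{\alpha-1}}\Big)\ \text{ for }r=2.$$

The first expression is also the one-point minimax complexity under additive noise.

**Discussion of the results.** Every $s>1$ gives a polynomial improvement over (1), even when no sample is reused. Rate (1) reappears as $s\downarrow1$. For $r=1$, the proof needs only a coupling of the gradient laws at each pair of points. It therefore suffices that the law of $\nabla f_\xi(x)$ be $L$-Lipschitz in $x$ for the Wasserstein distance $W_s$.

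**Limitations.** The method needs to know $L$, $\Delta$, $\sigma$, $\alpha$ and $s$. We do not claim that the dependence on $\delta$, the factor $\Lambda$ or the dimension thresholds are optimal.

## References

- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
- A. Armacki, D. Bajović, D. Jakovetić, S. Kar. Sharp high-probability rates for nonlinear SGD under heavy-tailed noise via symmetrization. arXiv:2507.09093, 2025.
- B. von Bahr, C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.*, 1965.
- S. Bubeck, D. Mikulincer. How to trap a gradient flow. *COLT*, 2020.
- S. Chezhegov, Y. Klyukin, A. Semenov, A. Beznosikov, A. Gasnikov, S. Horváth, M. Takáč, E. Gorbunov. Clipping improves Adam-Norm and AdaGrad-Norm when the noise is heavy-tailed. *ICML*, 2025.
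- A. Cutkosky, H. Mehta. High-probability bounds for non-convex stochastic optimization with heavy tails. *NeurIPS*, 2021.
- C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.
- D. Foster, S. Kakade, J. Qian, A. Rakhlin. The statistical complexity of interactive decision making. Preprint, 2021.
- A. Fradin, A. Sadiev, L. Condat, P. Richtárik. Tight lower bounds and optimal algorithms for stochastic nonconvex optimization with heavy-tailed noise. Preprint, 2025.
- S. Ghadimi, G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim.*, 2013.
- M. Giles. Multilevel Monte Carlo path simulation. *Oper. Res.*, 2008.
- *Gradient descent is optimal for nonconvex optimization when $d\ge7$.* arXiv:2612.39689, 2026.
- A. Hollender, M. Zampetakis. The computational complexity of finding stationary points in non-convex optimization. *COLT*, 2023.
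- F. Hübler, I. Fatkhullin, N. He. From gradient clipping to normalization for heavy tailed SGD. *AISTATS*, 2025.
- D. Jakovetić et al. Nonlinear gradient mappings and stochastic optimization: A general framework with applications to heavy-tail noise. *SIAM J. Optim.*, 2023.
- W. Jiang. Adaptive variance reduction under heavy-tailed gradient noise. arXiv:2612.48054, 2027.
- J.-M. Lasry, P.-L. Lions. A remark on regularization in Hilbert spaces. *Israel J. Math.*, 1986.
- Z. Liu, J. Zhang, Z. Zhou. Breaking the lower bound with (little) structure. *COLT*, 2023.
- Z. Liu, Z. Zhou. Nonconvex stochastic optimization under heavy-tailed noises: Optimal convergence without gradient clipping. *ICLR*, 2025.
- L. Nguyen, J. Liu, K. Scheinberg, M. Takáč. SARAH: A novel method for machine learning problems using stochastic recursive gradient. *ICML*, 2017.
- T. D. Nguyen, T. H. Nguyen, A. Ene, H. Nguyen. Improved convergence in high probability of clipped gradient methods with heavy tailed noise. *NeurIPS*, 2023.
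- W. Ou, A. Paudice. Finding stationary points in fixed dimension: The optimality of gradient descent and the power of randomization. arXiv:2612.42959, 2027.
- N. Puchkin, E. Gorbunov, N. Kutuzov, A. Gasnikov. Breaking the heavy-tailed noise barrier in stochastic optimization problems. *AISTATS*, 2024.
- J. Zhang et al. Why are adaptive methods good for attention models? *NeurIPS*, 2020.

## A Technical Details and Auxiliary Results

**Lemma A.1** (von Bahr and Esseen, 1965; see Hübler et al., 2025, for the vector form). If $X_1,\dots,X_n$ are martingale differences in $\mathbb R^d$ and $p\in[1,2]$, then $\mathbb E\|\sum_iX_i\|^p\le2\sum_i\mathbb E\|X_i\|^p$.

For a Bernoulli variable $X$ with mean $\vartheta$ and $p\in[1,\infty]$, the triangle inequality gives

$$\|X/\vartheta-1\|_{L_p}\le2\vartheta^{-(1-1/p)}.\tag{3}$$

Let $h^2(P,P')=1-\int\sqrt{dP\,dP'}$ be the squared Hellinger distance. It is subadditive over products, does not increase under measurable maps, and satisfies $h^2\le\mathrm{TV}\le\sqrt{2h^2}$. We use two bounds for shifts.

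- Shifting $\mathcal N(0,v^2I)$ by a vector $c$ gives $h^2\le\|c\|^2/(8v^2)$.
- Shifting the density $\varphi_v(t)=v^{-1}\cos^2(\pi t/(2v))$, $|t|\le v$, by $c$ gives $h^2\le\pi^2c^2/(8v^2)$. This holds because $(\sqrt{\varphi_v})'$ has $L_2$ norm $\pi/(2v)$.

The next lemma is a simple substitute for the Hellinger chain rule (compare Foster et al., 2021).

**Lemma A.2.** Let a deterministic algorithm make finitely many queries $Q_i$ to one of two oracles with answer laws $P(Q)$ and $P'(Q)$. Denote the laws of the transcript by $\mathbb P$ and $\mathbb P'$, and put $D=\sum_ih^2(P(Q_i),P'(Q_i))$. For every event $E$ and $a\in(0,1)$,

$$\mathbb P(E)\le\mathbb P'(E)+\mathbb P'(D>a)+\sqrt{2a}.$$

*Proof.* Stop just before the query that would push the running sum above $a$. We claim that, with remaining budget $a'$, the two laws of the rest of the stopped transcript have affinity $1-h^2\ge1-a'$. This follows by backward induction, since a query of cost $c\le a'$ gives affinity at least $(1-c)(1-a'+c)\ge1-a'$. The stopped transcripts are therefore within $\sqrt{2a}$ in total variation. The event $E\cup\{D>a\}$ is determined by the stopped transcript, and the lemma follows. ∎

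## B Missing Proofs from Section 2

We write points as $x=(x_u,x_y)\in\mathbb R\times\mathbb R^{d-1}$ and call $x_u$ the *time* of $x$. The starting point is $0$.

### B.1 Functions Generated by Sites

A *site* is a pair $(p,V)$ with position $p\in\mathbb R^d$ and height $V\in\mathbb R$. A nonempty compact set of sites generates the functions

$$F(z)=\min_{(p,V)}\big\{V+\tfrac12\|z-p\|^2\big\},\qquad f(x)=\max_z\big\{F(z)-\|z-x\|^2\big\}.$$

This is the regularization of Lasry and Lions (1986). A site is *active* at $z$ if it attains the minimum.

**Lemma B.1.** The maximizer $z=z(x)$ is unique, and $f$ is 2-smooth. There is a convex combination $\hat p$ of positions active at $z$ such that

$$x=(z+\hat p)/2,\qquad\nabla f(x)=2(z-x)=z-\hat p.$$

If $F',f',z'$ correspond to a compact subset of the sites, then

$$\|\nabla f(x)-\nabla f'(x)\|^2\le4\big(F'(z')-F(z')\big).\tag{4}$$

*Proof.* The function $G(z)=\frac12\|z\|^2-F(z)$ is a maximum of affine functions, and $\partial G(z)$ is the convex hull of the active positions. Expanding the squares gives

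$$f(x)=\|x\|^2-\min_z\big\{G(z)+\tfrac12\|z-2x\|^2\big\}.$$

Hence $z=\mathrm{prox}_G(2x)$, $\hat p=2x-z\in\partial G(z)$ and $\nabla f(x)=2z-2x$. Since $2\,\mathrm{prox}_G-\mathrm{Id}$ is nonexpansive, $f$ is 2-smooth.

Both maximized functions are 1-strongly concave. Adding their optimality inequalities gives $\|z-z'\|^2\le(F'-F)(z')-(F'-F)(z)$. Since $F'\ge F$, this proves (4). ∎

### B.2 A Path with Plateaus

Fix $\kappa=10^{-3}$. Let $Y:[0,H]\to\mathbb R^{d-1}$ be $\kappa$-Lipschitz with $Y(0)=0$, and put $\gamma(t)=(t,Y(t))$. The *path sites* are $(\gamma(t),-t)$ for $t\in[0,H]$.

A *plateau* over $[a,b]\subseteq[0,H]$ is a compact convex set $C$ such that

$$\gamma([a,b])\subseteq C\subseteq\{(t,y):a\le t\le b,\ \|y-Y(a)\|\le\kappa(t-a)\}.$$

Its sites are $(p,\ 10^5+p_u-2a)$ for $p\in C$. Thus every site has $V\ge-p_u$, and every plateau site has $V\ge10^5-p_u$.

**Lemma B.2.** Let $f$ be generated by the path sites and finitely many plateaus. Then $f(0)-\inf f\le H$. Moreover, $\|\nabla f(x)\|\le1/10$ implies $\|x-\gamma(H)\|\le303$.

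*Proof.* We have $f\ge F\ge-H$, and the site $(0,0)$ gives $f(0)\le0$.

Let $z=z(x)$, and let $\bar u$ be the projection of $z_u$ onto $[0,H]$. Put $w=z-\gamma(\bar u)$ and $\rho=\|w\|$. For an active site, write $\nu=z-p$. Comparison with the path site at time $\bar u$ gives

$$\|\nu\|^2\le\rho^2+2(p_u-\bar u),\qquad |p_u-\bar u|\le\|\nu\|\le\rho+2.\tag{5}$$

For a plateau site, the same comparison gives $2\cdot10^5\le\rho^2+2\|\nu\|-\|\nu\|^2\le\rho^2+1$.

**Case 1: $\rho\le300$.** Only path sites are active. Suppose that time $t<H$ is active. Comparing it with time $t+\eta$ and letting $\eta\downarrow0$ gives $\nu_u\le-1+\kappa\|\nu\|\le-1/2$. By Lemma B.1, $\|\nabla f(x)\|\le1/10$ therefore forces time $H$ to be active. Then $\|z-\gamma(H)\|\le302$ by (5), and $\|x-z\|\le1/20$.

**Case 2: $\rho>300$.** Put $t_*=\max\{\bar u-\rho,0\}$ and $v=\gamma(t_*)-z$, so that $\|v\|\le3\rho$. We show that $\langle\nu,v\rangle\le-\rho/2$ for every active site. Lemma B.1 then gives $\|\nabla f(x)\|\ge1/6$.

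First consider a site of a plateau $C$ with $a\le\bar u-\rho$. By (5), $\bar u-p_u\le\rho$. Hence $t_*\in[a,b]$ and $\gamma(t_*)\in C$. The point $p$ minimizes $p_u+\frac12\|z-p\|^2$ over the convex set $C$, so $\langle\nu,\gamma(t_*)-p\rangle\le t_*-p_u$. Therefore

$$\langle\nu,v\rangle\le-\rho+(\bar u-p_u)-\|\nu\|^2\le-\rho+\tfrac14.$$

Now consider a path site, or a site of a plateau with $a>\bar u-\rho$. Put $e=p-\gamma(\bar u)$, so that $\nu=w-e$ and $|e_u|\le2\rho$. In the plateau case, $p_u-a\le3\rho$ and $|a-\bar u|\le2\rho$. In both cases we get $\|e_y\|\le5\kappa\rho$. Since $\bar u$ is a projection, $w_ue_u\le0$, and so $\langle w,e\rangle\le5\kappa\rho^2$. By (5),

$$\|e\|^2\le10\kappa\rho^2+4\rho\le\rho^2/36.$$

Also $(\bar u-t_*)w_u\ge0$, because $w_u<0$ implies $\bar u=t_*=0$. Thus $\langle w,v\rangle\le-(1-\kappa)\rho^2$, and

$$\langle\nu,v\rangle\le-(1-\kappa)\rho^2+\rho^2/2\le-\rho/2.\qquad∎$$

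### B.3 The Random Path

**Scales.** Let $A$ be a large absolute constant and let $H\ge A^2$. Let $m\ge2$ be the largest integer with $H^{0.81^m}\ge A$. For $0\le j\le m$, put

$$T_j=H^{0.81^{m-j}},\qquad\tau_j=T_j^{0.99},\qquad R_j=\kappa\tau_j/3,\qquad M_j=6\sqrt{T_j}.$$

Then $A\le T_0\le T_1\le A^2$. The $T_j$ grow doubly exponentially, so for each $c>0$ the sum $\sum_jT_j^{-c}$ is bounded uniformly in $H$.

Note that $M_j/R_{j-2}=O(T_j^{-0.149})$ and $R_{j-2}/R_{j-1}\le T_j^{-0.152}$. We may therefore fix $A$ so that, whenever the indices are defined,

$$R_0\ge10^5,\qquad M_j\le R_{j-1}\le R_j/10,\qquad\sum_j\big(3T_j^{-0.01}+2T_j^{-0.19}\big)\le\tfrac12,$$

$$\max\Big\{\frac{4M_j}{R_{j-2}},\frac{5R_{j-2}}{R_{j-1}}\Big\}\le\tfrac13T_j^{-0.145}.\tag{6}$$

**Blocks.** A block of level $j$ is a time interval of length $T_j$. The *root* is $[0,H]$ and has level $m$. A block of level $j\ge1$ consists of four consecutive parts:

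1. a *travel phase* of length $\tau_j$;
2. a pause of length $\tau_j$;
3. the *body*, made of $K_j=\lfloor(T_j-3\tau_j)/T_{j-1}\rfloor$ consecutive *children* of level $j-1$;
4. a final pause, whose length is at least $\tau_j$.

A block of level 0 is a *leaf*. It consists of a travel phase of length $\tau_0$ and a pause. We regard bodies as open intervals, with one exception: the body of the root also includes its final pause, up to and including $H$.

Each non-root block $B$ of level $j$ receives an independent *offset*, uniform in the ball of radius $R_j$ in $\mathbb R^{d-1}$. Its *center* $c_B$ is the center of its parent plus this offset. The root has center $0$. The path $Y$ starts at $0$, stays constant during pauses, and moves to $c_B$ at constant velocity during the travel phase of $B$.

Let $B$ have level $j\ge1$. Let $a$ be the end of its travel phase and $b$ the end of $B$. On $[a,b]$, the path is a convex combination of the centers of $B$ and its descendants, so $\|Y-c_B\|\le2R_{j-1}$. Each child thus travels at most $3R_{j-1}=\kappa\tau_{j-1}$, and $Y$ is $\kappa$-Lipschitz. We give $B$ the plateau

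$$C_B=\big\{(t,y):a\le t\le b,\ \|y-c_B\|\le\min\{\kappa(t-a),4R_{j-1}\}\big\}.$$

From now on, $f$ is generated by the path sites and all these plateaus.

**Inner sites.** The *inner sites* of $B$ are the path sites with time in its body and the plateau sites of its proper descendants. Leaves have none. Inner sites of a block are also inner sites of its parent. They have the following property.

> **(Margin)** Let $(p,V)$ be an inner site of a block $B$ of level $j$. If $\|p'-p\|\le M_j$ and $p'_u\in[0,H]$, then $p'\in C_B$, and the site of $C_B$ at $p'$ has height at most $V+3T_j$.

Indeed, $\|p_y-c_B\|\le3R_{j-1}$, so $\|p'_y-c_B\|\le4R_{j-1}$. Next, $a+\tau_j-M_j\le p'_u\le b$ and $\kappa(\tau_j-M_j)\ge4R_{j-1}$. Finally, $V\ge-b$, while the new height is at most $10^5+b-2a$.

### B.4 What One Query Can See

Call a leaf *good* if neither it nor any of its ancestors is a last child. The number of good leaves is

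$$\prod_{j=1}^m(K_j-1)\ge\frac H{T_0}\prod_{j=1}^m\big(1-3T_j^{-0.01}-2T_j^{-0.19}\big)\ge\frac H{2T_0}.\tag{7}$$

Fix a good leaf $\ell$, with ancestors $\ell=B_0\subset B_1\subset\dots\subset B_m$. The offsets and plateau sites of blocks that start no later than $\ell$ are called *known*. So are the path sites up to the end of $\ell$. All other offsets and sites are *hidden*. The known offsets determine the known sites. The *index* of a hidden site is the least $j$ such that it is an inner site of $B_j$.

For $0\le i\le m$, let $f_i$ be generated by all sites except the inner sites of level-$i$ blocks. Let $f_i^\ell$ be generated by the known sites among these. Thus $f_0=f$, and we write $f^\ell=f_0^\ell$.

Let $\bar x$ be the projection of $x$ onto the slab $[0,H]\times\mathbb R^{d-1}$. Let $J(x)$ be the largest $j$ such that some hidden site of index $j$ lies within distance $M_j$ of $\bar x$. Put $J(x)=0$ if there is none.

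**Lemma B.3.** For every $x$, the following hold.

(a) Both $\|\nabla f_i(x)-\nabla f(x)\|$ and $\|\nabla f_i^\ell(x)-\nabla f^\ell(x)\|$ are at most $4\sqrt{T_i}$.

(b) $\nabla f_i(x)=\nabla f_i^\ell(x)$ for all $i\ge J(x)$.

(c) If $J(x)=j\ge1$, then $\bar x_u\in B_j$. For $j\ge2$,
$$\mathbb P\big(J(x)=j\mid\text{known offsets}\big)\le T_j^{-0.145(d-1)}.$$

*Proof.* (a) By (Margin), each removed site has a retained plateau site at the same position whose height is larger by at most $3T_i$. If the removed site is known, so is this plateau. Now apply (4).

(b) Suppose that the gradients differ, and let $z$ be the maximizer defining $f_i^\ell(x)$. By (4), some hidden site $(p,V)$ of $f_i$ satisfies

$$V+\tfrac12\|z-p\|^2<F_i^\ell(z).\tag{8}$$

Its index $j$ exceeds $i$, so the sites of $C_{B_j}$ are among those generating $f_i^\ell$. Put $M=3\sqrt{T_j}$.

We first show that $\|\bar z-p\|\le M$. Otherwise, move $p$ a distance $M$ towards $\bar z$, reaching a point $p'$. Since $\langle z-p,\bar z-p\rangle\ge\|\bar z-p\|^2$, we get $\|z-p'\|^2\le\|z-p\|^2-M^2$. As $M^2/2>3T_j$, (Margin) contradicts (8).

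It follows that $\bar z\in C_{B_j}$, and so $F_i^\ell(z)\le-\bar z_u+3T_j+\frac12\|z-\bar z\|^2$. Let $(p'',V'')$ be active for $F_i^\ell$ at $z$, and put $\rho=\|p''-\bar z\|$. Then $V''\ge-\bar z_u-\rho$ and $\|z-p''\|^2\ge\|z-\bar z\|^2+\rho^2$. Hence $\rho^2/2-\rho\le3T_j$, which gives $\rho\le M$.

By Lemma B.1, $x=(z+\hat p)/2$, where $\hat p$ lies in the slab and $\|\hat p-\bar z\|\le M$. Each coordinate of $\bar x$ lies between those of $\bar z$ and $\hat p$. Therefore $\|\bar x-p\|\le2M=M_j$, and $J(x)\ge j>i$.

(c) The first claim follows from (Margin). For the second, we treat the two kinds of sites separately.

*Path sites.* Hidden path sites of index $j$ have times in the closed interval from the end of the body of $B_{j-1}$ to the end of the body of $B_j$. Let $t_0$ be the point of this interval nearest to $\bar x_u$. If such a site is within $M_j$ of $\bar x$, then $\|Y(t_0)-x_y\|\le2M_j$.

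The vector $Y(t_0)$ is a linear combination of offsets with deterministic coefficients. Some hidden offset of level $j-1$ or $j-2$ has coefficient at least $1/2$, as the following table shows.

| Location of $t_0$ | Block whose offset we use |
|---|---|
| Final pause of $B_{j-1}$ | Last child of $B_{j-1}$ |
| First half of the travel phase of a later sibling $B'$ of $B_{j-1}$ | Last child of the sibling preceding $B'$ |
| Rest of $B'$ | $B'$ |
| Final pause of the root ($j=m$) | Last child of the root |

These offsets are hidden because $\ell$ is good. Conditioning on all other offsets bounds the probability by $(4M_j/R_{j-2})^{d-1}$.

*Plateau sites.* A hidden plateau site of index $j$ belongs to a later sibling $B'$ of $B_{j-1}$, or to a descendant of $B'$. Its time lies in $B'$, and $\|p_y-c_{B'}\|\le4R_{j-2}$. At most two siblings come within $M_j$ of time $\bar x_u$. For each, the event requires $\|c_{B'}-x_y\|\le5R_{j-2}$, which has probability at most $(5R_{j-2}/R_{j-1})^{d-1}$.

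Adding the three probabilities and using (6) finishes the proof. ∎

Parts (a) and (b) imply

$$\|\nabla f(x)-\nabla f^\ell(x)\|\le8\sqrt{T_{J(x)}}\;\mathbf 1\{J(x)\ge1\}.\tag{9}$$

### B.5 From One Query to Arbitrary Algorithms

For a query $Q$ consisting of one or two points, put $J(Q)=\max_{x\in Q}J(x)$.

**Lemma B.4.** Let $\beta,\vartheta>0$ and $0.145(d-1)>1+\beta$. Suppose that each realization of $f$ has an oracle with answer law $P(Q)$. Suppose also that each good leaf $\ell$ has a reference oracle $P^\ell(Q)$, depending only on the known offsets, such that

$$h^2(P(Q),P^\ell(Q))\le\vartheta\,T_{J(Q)}^\beta\,\mathbf 1\{J(Q)\ge1\}.\tag{10}$$

Then there is $c=c(\beta,d)>0$ such that any algorithm with $n\le cH/\vartheta$ rounds finds a $\frac1{10}$-stationary point of the random function $f$ with probability at most $1/4$.

*Proof.* By conditioning on its internal randomness, we may assume that the algorithm is deterministic. Put $a_1=T_1^\beta$ and $a_j=T_j^{\beta-0.145(d-1)}$ for $j\ge2$. Define

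$$W_\ell(x)=\vartheta\sum_{j=1}^ma_j\,\mathbf 1\{\bar x_u\in B_j\},$$

where the $B_j$ are the ancestors of $\ell$. This weight does not depend on the offsets. By Lemma B.3(c), for each fixed $Q$, the expectation of (10) over the hidden offsets is at most $\sum_{x\in Q}W_\ell(x)$.

Any time lies in at most two blocks of level $j$, and each contains at most $T_j/T_0$ leaves. By (7), the average of $W_\ell(x)$ over good leaves is at most

$$\frac{4\vartheta}H\sum_jT_ja_j\le\frac{C\vartheta}H,\qquad C=C(\beta,d).$$

This holds for every $x$. Hence, for some good leaf $\ell$, the expected total weight of the queried points is at most $2C\vartheta n/H\le2Cc$. Take $c=10^{-5}/(2C)$.

Modify the algorithm so that it gives up just before its total weight would exceed $10^{-4}$. By Markov's inequality, this reduces its success probability by at most $0.1$.

Run the modified algorithm against $P^\ell$. Its transcript is then independent of the hidden offsets. The sum $D$ in Lemma A.2 therefore has expectation at most $10^{-4}$, and it exceeds $0.005$ with probability at most $0.02$. Moreover, $Y(H)$ contains the hidden offset of the last child of the root with coefficient 1. So the output lies within $303$ of $\gamma(H)$ with probability at most $(303/R_{m-1})^{d-1}\le0.01$.

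Apply Lemma A.2 with $a=0.005$ for each realization of the offsets, and average. By Lemma B.2, the original success probability is at most $0.1+0.01+0.02+0.1<1/4$. ∎

### B.6 Proof of Theorem 2.1

We equip $f$ with three oracles. For each we verify (10), and we find constants $\sigma_0$ and $L_0$ for Assumptions 1.1 and 1.2.

**Oracle 1: Gaussian noise ($r=1$, $d=15$).** Add $\mathcal N(0,v^2I)$ to $\nabla f$. The reference oracle adds the same noise to $\nabla f^\ell$. By (9), condition (10) holds with $\beta=1$ and $\vartheta=8/v^2$. We may take $\sigma_0=4v$ and $L_0=2$.

**Oracle 2: a smooth random field ($r=2$, $d=15$).** Fix a smooth, compactly supported function $\chi$ with $\sum_{i\in\mathbb Z^d}\chi(x-i)=1$. Let

$$Z(x)=\sum_{i\in\mathbb Z^d}\chi(x-i)\,Z_i(x),$$

where $Z_i$ is a quadratic polynomial in $x-i$. All coefficients are independent with density $\varphi_v$. The sample loss is $f+Z$, and the reference loss is $f^\ell+Z$. The field has mean zero, and its first two derivatives are uniformly $O(v)$. We may take $\sigma_0=Cv$ and $L_0=2+Cv$ for an absolute constant $C$.

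Consider a query $(x,x')$ and put $e=\nabla f-\nabla f^\ell$, which is 4-Lipschitz. If $J=0$, the answer laws agree. Otherwise, let $I$ and $I'$ be the sets of those $i$ for which the support of $\chi(\cdot-i)$ contains $x$ and $x'$, respectively.

- If $I\cap I'=\emptyset$, add $\langle e(x),\cdot-x\rangle$ to $Z_i$ for $i\in I$, and add $\langle e(x'),\cdot-x'\rangle$ for $i\in I'$.
- Otherwise $\|x-x'\|=O(1)$. Choose a symmetric matrix $\Gamma$ with $\|\Gamma\|\le4$ and $\Gamma(x'-x)=e(x')-e(x)$; a scaled reflection will do. Add $\langle e(x),\cdot-x\rangle+\frac12\langle\Gamma(\cdot-x),\cdot-x\rangle$ to $Z_i$ for all $i\in I\cup I'$.

In both cases $\nabla Z$ changes by exactly $e$ at both points, which turns the reference answer into the true answer. By (9), only $O(1)$ coefficients move, each by $O(\sqrt{T_J})$. Thus (10) holds with $\beta=1$ and $\vartheta=C'/v^2$ for an absolute constant $C'$.

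**Oracle 3: random masking ($r\le2$, $d=\lceil8+4q\rceil$).** This is a multilevel form of the Bernoulli oracle of Arjevani et al. (2023). Let $\beta=0.55q$, so that $0.145(d-1)>1+\beta$. Put $\vartheta_j=\min\{1,\vartheta T_j^\beta\}$. For $\xi$ uniform on $[0,1]$, define

$$f_\xi=f_m+\sum_{j=1}^m\frac{\mathbf 1\{\xi\le\vartheta_j\}}{\vartheta_j}\,(f_{j-1}-f_j).$$

Then $\mathbb Ef_\xi=f$. The reference oracle uses $f_j^\ell$ in place of $f_j$.

If $J=0$, the answers agree by Lemma B.3(b). If $J\ge1$ and $\xi>\vartheta_J$, the terms with $j\le J$ vanish, and the answers agree for the same reason. This proves (10).

The map $\nabla f_{j-1}-\nabla f_j$ is 4-Lipschitz and bounded by $8\sqrt{T_j}$. Levels with $\vartheta_j=1$ contribute no noise. By (3), the noise level is at most

$$16\vartheta^{-1/q}\sum_jT_j^{-0.05},$$

and the Lipschitz constant in $L_s$ is at most

$$2+8\vartheta^{-(1-1/s)}\sum_jT_j^{-\beta(1-1/s)}.$$

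So we may take $\sigma_0=C\vartheta^{-1/q}$ and $L_0=2+C\vartheta^{-(1-1/s)}$, with $C=C(\alpha,s)$.

**Rescaling.** In each case, choose $v$ or $\vartheta$ so that $\sigma_0=S/10$, and set $H=N/(100L_0)$. Replace each sample loss by

$$x\mapsto\frac{100\varepsilon^2L_0}L\,f_\xi\Big(\frac{Lx}{10\varepsilon L_0}\Big).$$

The new problem satisfies the assumptions with parameters $L$, $\sigma$ and $\Delta$. Its $\varepsilon$-stationary points correspond to the $\frac1{10}$-stationary points of $f$. If $H\ge A^2$, Lemma B.4 gives the lower bound $\Omega(N/(L_0\vartheta))$:

| Oracle | $L_0$ | $1/\vartheta$ | Lower bound |
|---|---|---|---|
| 1 | $O(1)$ | $\Theta(S^2)$ | $\Omega(NS^2)$ |
| 2 | $O(S)$ | $\Theta(S^2)$ | $\Omega(NS)$ |
| 3 | $O(S^{q-q/s})$ | $\Theta(S^q)$ | $\Omega(NS^{q/s})$ |

If $H<A^2$, the corresponding term is $O(1/\vartheta)=O(S^q)$, so it follows from the next bound.

**The term $S^q$.** We use the standard two-hypothesis argument on the real line. Let $f_\pm(x)=Lx^2/2\pm2\varepsilon x$, whose initial gap is $2\varepsilon^2/L\le\Delta$. The oracle returns $Lx\pm2\varepsilon X/\vartheta$, where $X$ is Bernoulli with mean $\vartheta=(4/S)^q$. The noise is additive, and (3) gives Assumption 1.1.

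No point is $\varepsilon$-stationary for both functions, and the transcripts agree until some $X$ equals 1. With $n\le1/(4\vartheta)$ rounds, the two success probabilities therefore sum to at most $1+n\vartheta<4/3$. Hence $n=\Omega(S^q)$.

All these instances extend to higher dimensions by adding unused coordinates. Taking the largest applicable bound proves the theorem. Oracle 3 is unnecessary when $q/s\le2/r$. Oracle 1 and the last example give the claim for additive noise. ∎

## C Missing Proofs from Section 3

We analyze Algorithm 1 with the parameters of Section 3, assuming $S\ge100$ and $N\ge1$. We show that $\mathbb E\|\nabla f(\hat x)\|\le2100\varepsilon$. Theorem 3.1 follows on replacing $\varepsilon$ by $\varepsilon/6300$.

### C.1 Technical Lemmas

Put $\mu_k(x)=\mathbb E\psi_k(\nabla f_\xi(x))$. Call $x$ *$k$-regular* if $k=0$ or $\|\nabla f(x)\|\le\lambda_k/4$.

**Lemma C.1.** If $x$ and $y$ are $k$-regular and $1\le p\le s$, then

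$$\mathbb E\|\psi_k(\nabla f_\xi(x))\|^2\le\lambda_k^2\pi_k,$$

$$\|\psi_k(\nabla f_\xi(x))-\psi_k(\nabla f_\xi(y))\|_{L_p}\le4L\|x-y\|\,\pi_k^{1/p-1/s}.$$

*Proof.* The map $\psi_k$ is 2-Lipschitz and bounded by $\lambda_k$. For $k\ge1$, it vanishes on the ball of radius $\lambda_k/2$. At a $k$-regular point, a nonzero value thus requires noise larger than $\lambda_k/4$. By Markov's inequality, a nonzero value has probability at most $\pi_k$. For $k=0$ this probability bound is trivial. The first claim follows.

The difference in the second claim vanishes outside an event of probability at most $2\pi_k$. Apply Hölder's inequality and Assumption 1.2. ∎

Let $G_t=\|\nabla f(x_t)\|$ and $E_t=\{G_t\le\lambda_0/8\}$. Let $e_{k,t}=\|v_k-\mu_k(x_t)\|$, with $v_k$ taken after its update at step $t$.

**Lemma C.2.** We have $\varepsilon(P_k-1)\le2\sigma2^k$ and

$$\mathbb E[e_{k,t}\mathbf 1_{E_t}]\le116\,\varepsilon w_k.$$

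For $k=0$, the bound also holds without the indicator, conditionally on the history before the latest refresh of $v_0$.

*Proof.* For $r=1$, we have $P_k-1\le2^{\alpha k}\le2S\,2^k$, because $2^{(\alpha-1)K}\le2S$. For $r=2$,

$$P_k-1\le n_k/b_k\le w_k\sqrt{n_k/\pi_k}\le2S\,2^k.$$

This proves the first claim.

Let $\tau\le t$ be the latest refresh time of $v_k$. The gradient changes by at most $\varepsilon$ per step. So on $E_t$, all of $x_\tau,\dots,x_t$ are $k$-regular. We may thus multiply each centered sample term in $v_k$ by the indicator that its query points are $k$-regular. These indicators are determined before the sample is drawn, and they change nothing on $E_t$. For $k=0$ they always equal 1.

By Lemma C.1, the refresh error then has conditional expected norm at most $\lambda_k\sqrt{\pi_k/n_k}\le100\varepsilon w_k$.

For $r=1$, the remaining error is $\mu_k(x_\tau)-\mu_k(x_t)$. At $k$-regular points, Lemma C.1 with $p=1$ bounds its norm by $4\varepsilon(P_k-1)\pi_k^{1-1/s}\le4\varepsilon w_k$.

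For $r=2$, the remaining error is a sum of at most $(P_k-1)b_k\le n_k$ martingale differences. By Lemma C.1, each has conditional $L_{\bar s}$ norm at most $8\varepsilon\pi_k^{1/\bar s-1/s}/b_k$. Lemma A.1 bounds the conditional expected norm of their sum by

$$16\varepsilon\, n_k^{1/\bar s}\pi_k^{1/\bar s-1/s}/b_k\le16\varepsilon w_k.\qquad∎$$

### C.2 Proof of Theorem 3.1

**Descent.** Put $D_t=\langle\nabla f(x_t),\hat g_t/\|\hat g_t\|\rangle$ and $c_t=\mathrm{clip}(\nabla f(x_t),\lambda_0)$. We use the standard inequality $\langle c,g/\|g\|\rangle\ge\|c\|-2\|g-c\|$. Since clipping is 1-Lipschitz,

$$\|c_t-\mu_0(x_t)\|\le\sigma.\tag{11}$$

*On $E_t$*, we have $c_t=\nabla f(x_t)$. Let $\zeta$ denote the noise at $x_t$. The shells telescope, so

$$\Big\|\nabla f(x_t)-\sum_{k=0}^K\mu_k(x_t)\Big\|\le\mathbb E_\xi\big[\|\zeta\|\mathbf 1\{\|\zeta\|>\lambda_K/2\}\big]\le\sigma2^{-(\alpha-1)K}\le\varepsilon.$$

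By (11), the map $\mathrm{clip}(\cdot,\sigma)$ fixes $\nabla f(x_t)-\mu_0(x_t)$. Hence $\|\hat g_t-\nabla f(x_t)\|\le\varepsilon+\sum_ke_{k,t}$, and

$$D_t\ge G_t-2\varepsilon-2\sum_ke_{k,t}.$$

*Off $E_t$*, we have $\|c_t\|\ge12.5\sigma$, and (11) gives $\|\hat g_t-c_t\|\le2\sigma+e_{0,t}$. Since $\nabla f(x_t)$ is a positive multiple of $c_t$,

$$D_t\ge G_t\big(0.68-0.16\,e_{0,t}/\sigma\big).$$

Let $\tau$ be the latest refresh time of $v_0$. Lemma C.2 gives $|G_t-G_\tau|\le2\sigma$, and therefore

$$\mathbb E[G_te_{0,t}]\le116\varepsilon\,\mathbb E[G_\tau+2\sigma]\le116\varepsilon\,(\mathbb EG_t+4\sigma).$$

Combining the two cases with Lemma C.2, $\sum_kw_k\le4$ and $S\ge100$, we obtain

$$\mathbb ED_t\ge0.49\,\mathbb EG_t-1005\varepsilon.$$

Smoothness gives $f(x_{t+1})\le f(x_t)-\frac\varepsilon LD_t+\frac{\varepsilon^2}{2L}$. Summing over $T\ge N$ steps yields $\frac1T\sum_t\mathbb ED_t\le1.5\varepsilon$. Thus $\mathbb E\|\nabla f(\hat x)\|\le2100\varepsilon$.

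**Number of samples.** The algorithm uses at most

$$\sum_kn_k+T\sum_k\Big(\frac{n_k}{P_k}+b_k\Big)$$

samples. The quantity $w_k^{-1}$ is bounded by both $(1+k)^2$ and $(1+K-k)^2$. So, for fixed $a$ and $c\ge0$,

$$\sum_{k=0}^K2^{ak}w_k^{-c}=\begin{cases}O(\max\{1,2^{aK}\}),&a\ne0,\\ O\big((K+1)^{2c+1}\big),&a=0.\end{cases}\tag{12}$$

Recall that $2^{(\alpha-1)K}=\Theta(S)$. Since $\alpha<2$, (12) gives $\sum_kn_k=O(S^22^{(2-\alpha)K})=O(S^q)$. It remains to bound the cost per step.

- For $r=1$, we have $n_k/P_k\le2S^2\,2^{k(\alpha-1)(q/s-2)}w_k^{-3}$. By (12), the sum is $O(\Lambda S^2+S^{q/s})$.
- For $r=2$ and $s\ge2$, we have $n_k/P_k\le b_k\le1+2S\,2^{k(\alpha-1)(q/s-1)}w_k^{-2}$. The sum is $O(\Lambda S+S^{q/s})$.
- For $r=2$ and $s<2$, we have $n_k/P_k\le b_k\le2n_k^{1/s}/w_k$. The sum is $O(S^{q/s})$.

Since $T\le2N$, the total is as claimed. ∎

### C.3 Proof of Corollary 3.2

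We use the two-phase scheme of Ghadimi and Lan (2013), with medians in the validation phase. Apply Theorem 3.1 with target $\varepsilon/2$ independently $\lceil\log_3(2/\delta)\rceil$ times. With probability at least $1-\delta/2$, some output is $\varepsilon/2$-stationary.

By Lemma A.1 and Markov's inequality, the mean of $O(S^q)$ stochastic gradients at a point is within $\varepsilon/4$ of the true gradient with probability at least $3/4$. For each output, take the median of the norms of $O(\ln\frac2\delta)$ independent such means. By Hoeffding's inequality and a union bound, all these medians are within $\varepsilon/4$ of the true gradient norms with probability at least $1-\delta/2$. On the intersection of the two events, the output with the smallest median is $\varepsilon$-stationary. ∎
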